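# Global Convergence and Instability of Online EM for Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online EM is the standard method for fitting a mixture model to a data stream. Its convergence theorem, due to Cappé and Moulines, assumes that the iterates almost surely remain in a compact set of nondegenerate mixtures. It has not been known whether this stability assumption holds for Gaussian mixtures, or whether convergence requires it. We show that the assumption is unnecessary. For mixtures of Gaussian, gamma, Dirichlet and similar families, the Kullback–Leibler divergence converges and the unmodified iterates approach the stationary set with probability one. We also show that the assumption is false. For Gaussian mixtures, step sizes $n^{-a}$ with $1/2<a<1$, and any initialization with distinct components, all components but one collapse with positive probability. This happens even when the model is correct and the algorithm starts at the true parameter.

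## 1 Introduction

Online EM keeps a running average of sufficient statistics and performs an M-step after each observation (Neal and Hinton, 1998; Sato and Ishii, 2000; Cappé and Moulines, 2009). Its basic guarantee is Theorem 5 of Cappé and Moulines (2009), by which the averaged statistics approach the stationary set of the Kullback–Leibler (KL) divergence. Besides regularity of the model, that theorem requires that (1) the step sizes satisfy the Robbins–Monro conditions, (2) the iterates almost surely stay bounded and away from the boundary of their domain, and (3) the stationary values are nowhere dense.

The second condition concerns the output of the algorithm, so it cannot be checked in advance. Cappé and Moulines describe it as nontrivial and suggest enforcing it by truncation. As Table 1 shows, the available analyses assume such a condition or alter the problem to obtain it. The next example shows that the condition can fail in the most favorable setting.

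**Example: Two Gaussians.** Let the data have density $\frac12N(-2,1)+\frac12N(2,1)$. Fit a two-component Gaussian mixture by online EM with step sizes $(n+1)^{-0.6}$. Appendix A proves the following.

**Proposition 1.** *Start the algorithm at the true parameter. With positive probability, the weight and variance of one component tend to zero, and the fitted density converges to $N(0,5)$.*

> **The Problem.** Does online EM, run without truncation or penalty, converge when nothing is assumed about its trajectory? In particular, what happens to the objective when the parameters degenerate?

**Table 1.** How analyses of online EM and related schemes exclude degeneracy.

| Device | Works |
|---|---|
| Stability is assumed | Cappé and Moulines (2009); Nguyen et al. (2020, Theorem 1) |
| Updates are truncated or restarted | Delyon et al. (1999); Andrieu et al. (2005); Nguyen et al. (2020) |
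| The parameter set is compact | Mairal (2013) |
| Penalty, known variances and bounded data | Karimi et al. (2019) |

Our question about the objective comes from the analysis of stochastic gradient descent (SGD) by Patel, Zhang and Tian (2022). They let the iterates leave every compact set and control the objective nonetheless. To do so, they replace global constants by state-dependent ones, derive a recursion up to the first time that a local estimate fails, and then bound the probability of failure. Their theorems do not apply to online EM, but our proof of instability uses a similar stopping argument.

**Contributions.**

1. We prove that a component can degenerate only by losing its weight (Theorem 1).
2. We remove condition (2) from the convergence theorem. With probability one, the KL divergence converges and the iterates approach the stationary set (Theorem 2). Condition (3) is automatic when the data have enough moments (Proposition 2). To our knowledge, this is the first global convergence theorem for unmodified online EM on Gaussian mixtures with unknown covariances.
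3. We prove that condition (2) fails for Gaussian mixtures in every dimension, for every number $k\ge2$ of components, and from every initialization with distinct components (Theorem 3). This covers the step sizes $\gamma_0n^{-a}$, $1/2<a<1$, which are the ones used with Polyak–Ruppert averaging.

Two known phenomena are related to the third result. Batch EM can collapse a component onto a data point (Biernacki and Chrétien, 2003), because the sample likelihood is unbounded. Here no observation is reused, the objective is bounded below, and the limit is in general not even a local minimizer. A closer relative is the two-armed bandit algorithm, which can converge to an unstable boundary point when its steps decrease slowly (Lamberton et al., 2004).

**Limitations.** Like the theorem that it extends, Theorem 2 gives convergence to a set. It does not cover curved families, or discrete families such as the Poisson. Theorem 3 gives no useful lower bound on the probability of collapse, which may be very small. Step sizes of order $1/n$ are covered by Theorem 2 but not by Theorem 3.

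## 2 Mixture Estimation

Let $Y,Y_1,Y_2,\ldots$ be independent with density $p_*$ relative to a $\sigma$-finite measure $\nu$. We fit a mixture of $k$ densities of the form $\exp(\eta'T(y)-A(\eta))$, where $T$ takes values in $\mathbb R^D$. The model need not contain $p_*$.

**Assumption 1.** The family is regular and minimal. That is, $\{\eta:A(\eta)<\infty\}$ is open and nonempty, and $T$ is not $\nu$-almost everywhere confined to an affine hyperplane.

Let $M$ be the interior of the closed convex hull of the support of $\nu\circ T^{-1}$. Under Assumption 1, $\nabla A$ is a smooth diffeomorphism onto $M$ (Brown, 1986, Theorem 3.6, with the inverse function theorem).

**Assumption 2.** For some $\alpha\in(0,1]$, $\mathbb E\|T(Y)\|^{1+\alpha}<\infty$. Moreover, $\mathbb E\log^+p_*(Y)<\infty$, and each supporting hyperplane of $\overline M$ contains $T(Y)$ with probability zero.

*Remark 1.* The hyperplane condition holds for every density $p_*$ in the Gaussian, gamma, beta, Dirichlet and von Mises–Fisher families (Appendix A).

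We describe a weighted component by its moments. Let
$$z(y)=(1,T(y)),\qquad \mathcal C=\{w(1,\mu):w>0,\ \mu\in M\}.$$
For $u=w(1,\mu)$ in the open convex cone $\mathcal C$, let $f_u$ be $w$ times the member of the family with mean $\mu$. Then
$$f_u(y)=\exp(\lambda(u)'z(y)),\qquad \int zf_u\,d\nu=u, \tag{1}$$
where $\lambda$ is a smooth diffeomorphism onto an open set. Put $f_0=0$.

For a nonzero $s=(s^1,\ldots,s^k)\in(\mathcal C\cup\{0\})^k$, let $w^j$ be the first coordinate of $s^j$, and define
$$p_s=\sum_jf_{s^j},\qquad F(s)=\mathbb E\log\frac{p_*(Y)}{p_s(Y)}+\sum_jw^j-1.$$
Let $\mathcal S$ be the set of such $s$ with $\sum_jw^j=1$, with the Euclidean topology. Let $\mathcal S^\circ=\mathcal S\cap\mathcal C^k$ be the usual parameter space. On $\mathcal S$, $F(s)$ is the KL divergence of $p_s$ from $p_*$. Let $\Gamma^\circ$ be the set of stationary points of $F$ on $\mathcal S^\circ$.

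Our last assumption is implied by condition (3) of the introduction.

**Assumption 3.** The set $F(\Gamma^\circ)$ has empty interior.

**Proposition 2.** *Under Assumptions 1 and 2, Assumption 3 holds if $\mathbb E\|T(Y)\|^{k(D+1)}<\infty$.*

The proof is in Appendix B. For Gaussian mixtures, all three assumptions therefore hold whenever $p_*$ is bounded and has all moments.

## 3 Online EM

Define the responsibilities $r^j(s,y)=f_{s^j}(y)/p_s(y)$. Starting from $s_0\in\mathcal S^\circ$, online EM computes
$$s^j_{n+1}=(1-\gamma_{n+1})s_n^j+\gamma_{n+1}\,r^j(s_n,Y_{n+1})\,z(Y_{n+1}). \tag{2}$$
The fitted density is $p_n=p_{s_n}$, and we write $\mathcal F_n=\sigma(Y_1,\ldots,Y_n)$.

The first two properties are the Robbins–Monro conditions, matched to the exponent $\alpha$ of Assumption 2.

**Property 1.** $0<\gamma_n<1$ and $\sum_n\gamma_n=\infty$.

**Property 2.** $\sum_n\gamma_n^{1+\alpha}<\infty$.

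Since $z(Y)\in\overline{\mathcal C}$ almost surely, Property 1 keeps every iterate in $\mathcal S^\circ$. The third property is used only to prove instability.

**Property 3.** There are $c_0>0$ and $a\in(0,1)$ such that $\gamma_n\ge c_0n^{-a}$ for all $n$.

## 4 Global Convergence & Instability

Define the mean field $h$ and the matrices $J$ by
$$B^j(s)=\mathbb E[r^j(s,Y)z(Y)],\qquad h(s)=B(s)-s,\qquad J(u)=\int zz'f_u\,d\nu.$$
By minimality, $J(u)$ is positive definite for $u\in\mathcal C$. Let $\Gamma=\{s\in\mathcal S:h(s)=0\}$. We call an index $j$ *active* if $s^j\ne0$. The next lemma is proved in Appendix B.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

1. *For a fixed active set $I$, $F$ is continuously differentiable in $(s^j)_{j\in I}$. We have $h^j=-J(s^j)\nabla_jF$ for $j\in I$, and $h^j=0$ otherwise.*
2. *$\Gamma^\circ=\Gamma\cap\mathcal S^\circ$. Every $s\in\Gamma$ is a limit of points of $\Gamma^\circ$ whose density is $p_s$.*

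Thus online EM is SGD with matrix-valued learning rates $\gamma_{n+1}J(s_n^j)$ (compare Cappé and Moulines, 2009, Proposition 6). These matrices degenerate as a component shrinks, so the constants in the usual descent inequality are not uniform.

We handle this in two ways, which parallel the pseudo-global and local strategies of Patel et al. (2022). The first finds a compact set on which the objective remains well behaved although the parameters do not. The second derives a recursion for a shrinking component up to a stopping time.

### 4.1 Pseudo-Global Strategy and Global Convergence

By Proposition 1, compact subsets of $\mathcal S^\circ$ cannot capture the iterates. We use instead the moments of all randomized partitions of the data distribution:
$$K=\Big\{\big(\mathbb E[\chi_j(Y)z(Y)]\big)_{j\le k}\ :\ \chi_j\ge0\text{ measurable},\ \textstyle\sum_j\chi_j=1\Big\}.$$
Such sets go back to Dvoretzky et al. (1951). The next four results are proved in Appendix C.

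**Theorem 1 (Capture).** *Suppose Assumptions 1 and 2 and Properties 1 and 2 hold. Then $K$ is a compact convex subset of $\mathcal S$, and $\operatorname{dist}(s_n,K)\to0$ with probability one. Consequently, up to a null event, $\{s_n\}$ lies in a compact subset of $\mathcal S^\circ$ if and only if $\liminf_n\min_jw_n^j>0$.*

A component of small weight may have an arbitrarily tall density. Even so, its effect on the objective and on the mean field is small.

**Lemma 2.** *Under Assumptions 1 and 2, the maps $F$, $h$ and $s\mapsto p_s\in L^1(\nu)$ are continuous on $\mathcal S$.*

We do not claim that $h$ is Lipschitz, so solutions of $\dot x=h(x)$ need not be unique. The objective decreases along all of them.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. If $x:[0,\infty)\to\mathcal S$ solves $\dot x=h(x)$ and $x(0)\notin\Gamma$, then $F(x(t))<F(x(0))$ for every $t>0$.*

Let $X(t)$ be the piecewise linear path that equals $s_n$ at time $\gamma_1+\cdots+\gamma_n$.

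**Lemma 4.** *Under the hypotheses of Theorem 1, the following holds with probability one. The range of $X$ lies in a compact subset of $\mathcal S$. Every sequence $t_i\to\infty$ has a subsequence along which $X(t_i+\cdot)$ converges locally uniformly to a solution $x:[0,\infty)\to K$ of $\dot x=h(x)$.*

We finish with a standard Lyapunov argument (Benaïm, 1999; Benaïm et al., 2005), given in full.

**Theorem 2 (Global Convergence).** *Suppose Assumptions 1–3 and Properties 1 and 2 hold, and let $s_0\in\mathcal S^\circ$ be arbitrary. With probability one:*

1. *$F(s_n)$ converges to a finite limit;*
2. *$\operatorname{dist}(s_n,\Gamma^\circ)\to0$;*
3. *$\inf_{s\in\Gamma^\circ}\|p_n-p_s\|_{L^1(\nu)}\to0$.*

*Proof.* Work on the event of Lemma 4. By Lemma 2, $\psi(t)=F(X(t))$ is continuous and bounded. By Lemma 1, $F(\Gamma)=F(\Gamma^\circ)$.

Suppose that $\psi$ does not converge. Assumption 3 provides numbers
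$$\liminf\psi<c<c'<\limsup\psi,\qquad c\notin F(\Gamma).$$
There are then times $t_i<t_i'$, tending to infinity, such that $\psi(t_i)=c$, $\psi(t_i')=c'$ and $\psi\ge c$ on $[t_i,t'_i]$.

Pass to a subsequence along which $X(t_i+\cdot)$ converges to a solution $x$. Then $F(x(0))=c$, so $x(0)\notin\Gamma$. The differences $t_i'-t_i$ are bounded away from zero, since otherwise $F(x(0))=c'$. Hence $F(x(t))\ge c$ for small $t>0$, which contradicts Lemma 3. This proves the first statement.

By Lemma 4, every limit point of $\{s_n\}$ starts a solution along which $F$ equals $\lim\psi$. By Lemma 3, this point lies in $\Gamma$. The other two statements follow from compactness, Lemma 1 and Lemma 2. ∎

### 4.2 Local Strategy and Instability

We now consider Gaussian mixtures on $\mathbb R^d$ with unrestricted covariances and $k\ge2$. Here $\nu$ is Lebesgue measure and $T(y)$ lists the monomials of degrees one and two.

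**Assumption 4.** The density $p_*$ is bounded, continuous and positive.

The algorithm commutes with invertible affine maps, so we normalize $\mathbb EY=0$ and $\mathbb E[YY']=I$. Put $s_*=\mathbb Ez(Y)$ and $S_n=\sum_js_n^j$. Then
$$S_{n+1}=(1-\gamma_{n+1})S_n+\gamma_{n+1}z(Y_{n+1}). \tag{3}$$

For a component with weight $w$, mean $m$ and covariance $\Sigma$, write
$$v=(\det\Sigma)^{1/2},\qquad\sigma=\lambda_{\max}(\Sigma)^{1/2},\qquad\ell=\log^+(1/v).$$

The intuition for collapse is as follows. A narrow component receives an observation roughly once in $1/v$ steps, while its past is forgotten in $1/\gamma_n$ steps. If $v\ll\gamma_n$, the next observation that it receives outweighs its past. The component then contracts around that observation and waits even longer for the following one.

To make this precise, fix $b\in(a,1)$. For $j\ge2$, define
$$\Psi_n^j=\|m_n^j\|+\sigma_n^j\ell_n^j+n^bv_n^j+\big(w_n^j/v_n^j\big)^{1/(d+2)}.$$
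Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $s_*$ lies in $\mathcal C$. We stop at
$$\tau_N=\min\Big\{n\ge N:\ \|S_n-s_*\|>\delta\ \text{ or }\ \max_{j\ge2}\Psi_n^j>1\Big\}.$$

The next two lemmas are proved in Appendix D. Both suppose Assumptions 2 and 4 and Properties 1–3.

**Lemma 5.** *There are constants $C_1$ and $N_0$ such that, for $n\ge N\ge N_0$ and $j\ge2$,*
$$\mathbb E[\Psi_{n+1}^j\mid\mathcal F_n]\le\Psi_n^j+C_1n^{b-2}\qquad\text{on }\{\tau_N>n\}.$$

**Lemma 6.** *Suppose the pairs $(m_0^j,\Sigma_0^j)$ are distinct. After a relabeling of the components, there are arbitrarily large $N$ for which the event*
$$E_N=\Big\{\|S_N-s_*\|<\delta/2,\ \ \sum_{j\ge2}\Psi_N^j<1/4\Big\}$$
*has positive probability.*

**Theorem 3 (Instability).** *Consider a Gaussian mixture with $k\ge2$ components. Suppose Assumptions 2 and 4 and Properties 1–3 hold, and the pairs $(m_0^j,\Sigma_0^j)$ are distinct. With positive probability:*

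1. *the weights and covariance matrices of $k-1$ components tend to zero; and*
2. *$p_n$ converges in $L^1$ to the single Gaussian $N(\mathbb EY,\operatorname{Cov}Y)$.*

*Proof.* By Lemma 7 in Appendix B, every sufficiently large $N\ge N_0$ satisfies
$$kC_1\sum_{n\ge N}n^{b-2}<\frac14,\qquad \mathbb P\Big[2\sup_{n>N}\Big\|\sum_{i=N+1}^n\gamma_i(z(Y_i)-s_*)\Big\|>\frac\delta2\Big]<\frac14.$$
By Lemma 6, we can choose such an $N$ with $\mathbb P[E_N]>0$. Condition on $E_N$. By Lemma 5,
$$\sum_{j\ge2}\Psi^j_{n\wedge\tau_N}+kC_1\sum_{i\ge n\wedge\tau_N}i^{b-2},\qquad n\ge N,$$
is a nonnegative supermartingale that starts below $1/2$. It therefore exceeds one with probability at most $1/2$.

By (3) and Lemma 7, $\sup_{n\ge N}\|S_n-s_*\|>\delta$ has conditional probability less than $1/4$. Thus $\mathbb P[\tau_N=\infty\mid E_N]\ge1/4$.

On $\{\tau_N=\infty\}$, each $j\ge2$ satisfies $w_n^j\le v_n^j\le n^{-b}$ and $\sigma_n^j\le1/(b\log n)$. Also $S_n\to s_*$ almost surely, by Lemma 7. Hence $s_n\to(s_*,0,\ldots,0)$, and Lemma 2 completes the proof. ∎

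*Remark 2.* Unless $p_*$ is Gaussian, this limit is not a local minimizer of $F$ on $\mathcal S$. To see this, let $\varphi$ be the limiting density, and let $\tilde\varphi$ be a narrow Gaussian centered at a point where $p_*>\varphi$. Then $\mathbb E[\tilde\varphi(Y)/\varphi(Y)]>1$, so moving a little weight to $\tilde\varphi$ lowers $F$. Averaging the iterates does not help, since the averages have the same limit.

## 5 Conclusion

The stability assumption in the theory of online EM fails for Gaussian mixtures under commonly used step sizes. Convergence to the stationary set holds without it. The two facts are compatible because a component can degenerate only as its weight vanishes, and it then ceases to affect the objective. It remains open to estimate the probability of collapse, and to determine when step sizes of order $1/n$ prevent it.

## A Details for the Examples

*Proof of Proposition 1.* The data density is bounded, continuous and positive. It has all moments, with mean $0$ and variance $5$. The step sizes satisfy Properties 1–3 with $\alpha=1$ and $a=0.6$, and the initial components are distinct. Theorem 3 applies. ∎

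*Proof of Remark 1.* In each family, $\nu$ has a density on a connected analytic manifold. For $c\ne0$, the function $c'T$ is analytic and nonconstant, so its level sets are $\nu$-null. ∎

## B Technical Lemmas

We first check that $F$ is finite. By (1) and $\|z\|\ge1$, we have $|\log p_s|\le C_s\|z\|$. Also $\mathbb E\log^+(p_s(Y)/p_*(Y))\le\int p_s\,d\nu<\infty$. With Assumption 2, these bounds show that $\log p_s(Y)$ and $\log p_*(Y)$ are integrable.

*Proof of Lemma 1.* In the coordinates $\lambda_j=\lambda(s^j)$, $j\in I$,
$$F=\text{const}-\mathbb E\log\sum_{j\in I}e^{\lambda_j'z(Y)}+\sum_{j\in I}\int e^{\lambda_j'z}\,d\nu. \tag{4}$$
The last term is smooth. The gradient of the logarithm is bounded by $\|z(Y)\|$. By dominated convergence, $F$ is continuously differentiable and $\partial F/\partial\lambda_j=s^j-B^j(s)$.

Differentiating (1) shows that $\lambda$ has Jacobian $J^{-1}$. Hence $h^j=-J(s^j)\nabla_jF$ for active $j$. For inactive $j$, both $s^j$ and $r^j$ vanish.

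For $s\in\mathcal S^\circ$, we have $F(ts)=F(s)-\log t+t-1$, whose derivative vanishes at $t=1$. So $s$ is stationary on $\mathcal S^\circ$ exactly when it is critical on $\mathcal C^k$, that is, when $h(s)=0$.

Finally, let $s\in\Gamma$ and pick an active index $i$. For small $\varepsilon>0$, transfer $\varepsilon s^i$ from block $i$ to each inactive block. Since $f_{tu}=tf_u$, the density is unchanged, and $r^i$ is divided in the same proportions as $s^i$. The new point lies in $\Gamma^\circ$ and tends to $s$ as $\varepsilon\to0$. ∎

*Proof of Proposition 2.* Put $D'=k(D+1)$. The derivatives of order $i\ge1$ of the logarithm in (4) are bounded by $C_i\|z(Y)\|^i$. Hence $F$ is of class $C^{D'}$ on the open set $\mathcal C^k\subset\mathbb R^{D'}$. The critical values of a real $C^{D'}$ function on such a set have measure zero (Sard, 1942). They include $F(\Gamma^\circ)$. ∎

Define
$$\Pi_n=\prod_{i\le n}(1-\gamma_i),\qquad\omega_{i,n}=\gamma_i\Pi_n/\Pi_i.$$
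Under Property 1, $\Pi_n\to0$ and $\sum_{i=l+1}^n\omega_{i,n}=1-\Pi_n/\Pi_l$.

**Lemma 7.** *Suppose Properties 1 and 2 hold. Let $\xi_i$ be martingale differences whose conditional $(1+\alpha)$-moments are bounded by a constant. Then $\sum_i\gamma_i\xi_i$ converges almost surely. For any sequence for which this series converges, $\sum_{i\le n}\omega_{i,n}\xi_i\to0$, and*
$$\sup_{n>l}\Big\|\sum_{i=l+1}^n\omega_{i,n}\xi_i\Big\|\le2\sup_{n>l}\Big\|\sum_{i=l+1}^n\gamma_i\xi_i\Big\|\longrightarrow0\quad\text{as }l\to\infty.$$

*Proof.* A martingale converges almost surely if the conditional $p$th moments of its increments are summable for some $p\in[1,2]$ (Hall and Heyde, 1980, Theorem 2.17). This gives the first claim.

The display follows by summation by parts, because $\Pi_n/\Pi_i$ increases in $i$ and is at most one. For fixed $l$, the terms with $i\le l$ tend to zero as $n\to\infty$, which gives the remaining claim. ∎

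## C Global Convergence Analysis

### C.1 Capture Theorem

*Proof of Theorem 1.* The admissible vectors $(\chi_j)$ form a convex, weak-$*$ compact subset of $L^\infty(p_*\,d\nu)^k$. Since $z(Y)$ is integrable, $K$ is a continuous linear image of this set. Thus $K$ is compact and convex.

Consider a block $u=\mathbb E[\chi_j(Y)z(Y)]$ with first coordinate $w$. If $w=0$, then $u=0$. Otherwise $u=w(1,\mu)$, where $\mu\in\overline M$ is the mean of $T$ under the density $\chi_jp_*/w$. If $\mu\notin M$, then under this density $T$ lies almost surely in a supporting hyperplane at $\mu$. Assumption 2 excludes this, so $K\subset\mathcal S$.

Let $\xi_i^j=r^j(s_{i-1},Y_i)z(Y_i)-B^j(s_{i-1})$. These are martingale differences with $\|\xi_i\|\le\|z(Y_i)\|+\mathbb E\|z(Y)\|$. By (2),
$$s_n=\Pi_ns_0+\sum_{i\le n}\omega_{i,n}B(s_{i-1})+\sum_{i\le n}\omega_{i,n}\xi_i.$$
The first term tends to zero, and so does the last by Lemma 7. Since $B$ takes values in $K$, the middle term lies in $(1-\Pi_n)K$. Hence $\operatorname{dist}(s_n,K)\to0$.

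The final assertion holds because a point of $K$ lies in $\mathcal S^\circ$ exactly when all its weights are positive. ∎

### C.2 Objective Function Analysis

*Proof of Lemma 2.* Let $s_{(i)}\to s$ in $\mathcal S$, and let $I$ be the active set of $s$. Write $p_{s_{(i)}}=P_i+Q_i$, where $P_i$ collects the components in $I$.

By (1), $P_i\to p_s$ pointwise, and $|\log P_i|\le C\|z\|$ for large $i$. Also $\int Q_i\,d\nu\to0$. Scheffé's lemma gives $p_{s_{(i)}}\to p_s$ in $L^1(\nu)$.

For the other two maps, we may pass to a subsequence along which $Q_i\to0$ almost everywhere. The responsibilities then converge almost everywhere, so $B(s_{(i)})\to B(s)$ by dominated convergence. Similarly, $\mathbb E\log P_i(Y)\to\mathbb E\log p_s(Y)$.

It remains to show that $\mathbb E\log(1+Q_i(Y)/P_i(Y))\to0$. Where $p_*>0$,
$$0\le\log\Big(1+\frac{Q_i}{P_i}\Big)\le\log\Big(1+\frac{Q_i\wedge p_*}{P_i}\Big)+\frac{Q_i}{p_*}.$$
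This is clear if $Q_i\le p_*$. Otherwise it follows from $1+Q_i/P_i\le(1+p_*/P_i)Q_i/p_*$.

The first term on the right tends to zero. It is dominated by $\log2+\log^+p_*+C\|z\|$, which is integrable under $p_*$. The second term has expectation at most $\int Q_i\,d\nu\to0$. ∎

*Proof of Lemma 3.* Along a solution, $\dot w^j\ge-w^j$, so an active index stays active. Hence finitely many times divide $(0,\infty)$ into open intervals on which the active set $I$ is constant. On each of them, Lemma 1 gives
$$\frac{d}{dt}F(x)=-\sum_{j\in I}h^j(x)'J(x^j)^{-1}h^j(x)\le0.$$
Since $F(x(t))$ is continuous, it is nonincreasing.

If $x(0)\notin\Gamma$, then $h(x(t))\ne0$ for small $t$. Nonzero blocks of $h$ are active, so the derivative is strictly negative for all small $t>0$. ∎

### C.3 Limit Paths

*Proof of Lemma 4.* We have $s_{n+1}-s_n=\gamma_{n+1}(h(s_n)+\xi_{n+1})$. This tends to zero because $h(s_n)$ is bounded and $\sum_i\gamma_i\xi_i$ converges. The path $X$ lies in the convex set $\mathcal S^\circ$ and approaches $K$. Therefore the union of its range and $K$ is a compact subset of $\mathcal S$. On this set, $h$ is bounded and uniformly continuous.

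Using the convergence of $\sum_i\gamma_i\xi_i$ again,
$$X(t_i+t)=X(t_i)+\int_0^th(X(t_i+t'))\,dt'+o(1),$$
uniformly for $t$ in bounded intervals. The integrals are uniformly Lipschitz in $t$. The Arzelà–Ascoli theorem gives a locally uniform subsequential limit, which lies in $K$ and satisfies the integral equation. ∎

## D Instability Analysis

Consider a component $(w,m,\Sigma)$ with normalized density $\varphi$ at time $n$, and let $y$ be the next observation. Write $\gamma=\gamma_{n+1}$ and
$$g=\frac{\gamma}{1-\gamma},\qquad\beta=\frac{g\,\varphi(y)}{p_n(y)},\qquad\kappa=\frac\beta{1+\beta},\qquad q=(y-m)'\Sigma^{-1}(y-m).$$
A superscript $+$ denotes the updated value. Equation (2) becomes
$$w^+=(1-\gamma)(1+\beta)w,\qquad m^+=m+\kappa(y-m),\qquad\Sigma^+=\frac{\Sigma+\kappa(y-m)(y-m)'}{1+\beta}. \tag{5}$$
Below, $c$ and $C$ are positive deterministic constants that may change from line to line.

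### D.1 A Recursive Relationship

*Proof of Lemma 5.* Work on $\{\tau_N>n\}$. Fix $j\ge2$, omit its indices, and take $y=Y_{n+1}$. Write $\mathbb E_n$ for expectation given $\mathcal F_n$. Since $\Psi\le1$,
$$\|m\|\le1,\qquad w\le v\le n^{-b},\qquad\sigma\le1/\ell.$$
Let $L=\log(g/v)$. By Property 3, $L\ge(b-a)\log n-C$. By increasing $N_0$, we may take $L$ as large as needed. We may also take $g\le1$, so that $L\le\ell$.

*Step 1: local bounds.* Every component $i\ge2$ satisfies $\|s_n^i\|\le Cn^{-b}$ and $f_{s_n^i}\le w^i_n/v^i_n\le1$. Hence $\|s_n^1-s_*\|\le2\delta$ for large $N_0$, and for all $y$,
$$e^{-C(1+\|y\|^2)}\le p_n(y)\le C.$$
Since $\|y\|^2\le2+2\sigma^2q\le2+2q/L^2$, we obtain
$$ce^{L-q/2}\le\beta\le Ce^{L-q/2+Cq/L^2}. \tag{6}$$
For large $L$, this implies
$$\beta\le Ce^{L-q/4}\ \text{ for all }q,\qquad\beta\le Ce^{-(q-2L)/4}\ \text{ for }q\ge2L. \tag{7}$$

Substitute $y=m+\Sigma^{1/2}x$ and use polar coordinates. Because $p_*$ is bounded, the conditional density of $q$ at $t>0$ is at most $Cvt^{d/2-1}$. For $t\le L$, it is at least $cvt^{d/2-1}$, because then $\|y\|\le2$.

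*Step 2: a contraction factor.* Let $\rho=(1+\kappa q)^{1/2}(1+\beta)^{-1/4}$. By (5) and $(y-m)(y-m)'\preceq q\Sigma$,
$$v^+=v(1+\kappa q)^{1/2}(1+\beta)^{-d/2},\qquad\sigma^+\le\sigma(1+\kappa q)^{1/2}(1+\beta)^{-1/2}.$$
For $\ell\ge2d$, the first identity gives $\ell^+\le\ell+\frac d2\log(1+\beta)\le\ell(1+\beta)^{1/4}$. Therefore
$$v^+\le\rho v,\qquad\sigma^+\ell^+\le\rho\,\sigma\ell. \tag{8}$$

On $\{q\le2L-8\log L\}$, (6) gives $\beta\ge cL^4$, and so $\rho\le CL^{-1/2}\le1/2$. This event contains $\{q\le L\}$, so its conditional probability is at least $cvL^{d/2}$.

On the complement, we use $\rho-1\le(\kappa q)^{1/2}$ and $\kappa\le1\wedge\beta$. By (7), its contribution to $\mathbb E_n[\rho-1]$ is at most
$$Cv\int_{2L-8\log L}^\infty t^{(d-1)/2}\big(1\wedge e^{-(t-2L)/8}\big)\,dt\le CvL^{(d-1)/2}\log L.$$
For large $L$, the negative contribution dominates, and
$$\mathbb E_n\rho\le1-cvL^{d/2}. \tag{9}$$

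*Step 3: location and width.* We have $\|m^+-m\|\le\kappa\sigma\sqrt q$. By (7),
$$\mathbb E_n\|m^+-m\|\le C\sigma v\int_0^\infty t^{(d-1)/2}\big(1\wedge e^{-(t-2L)/4}\big)\,dt\le C\sigma vL^{(d+1)/2}.$$
By (8), (9) and $\ell\ge L$, the expected decrease of $\sigma\ell$ is at least $c\sigma vL^{d/2+1}$. Thus, for large $L$,
$$\mathbb E_n\big[\|m^+\|+\sigma^+\ell^+\big]\le\|m\|+\sigma\ell.$$

*Step 4: volume.* By (8) and (9), $\mathbb E_nv^+\le v-cv^2$. Since $(n+1)^b\le n^b+n^{b-1}$,
$$\mathbb E_n[(n+1)^bv^+]\le n^bv+n^b\Big(\frac vn-cv^2\Big)\le n^bv+\frac{n^{b-2}}{4c}.$$

*Step 5: weight.* By (5), $w^+/v^+\le(1-\gamma)(1+\beta)^{(d+2)/2}\,w/v$. By (7),
$$\mathbb E_n\sqrt\beta\le Cve^{L/2}=Cge^{-L/2}.$$
Using $\sqrt{1+\beta}\le1+\sqrt\beta$, we find
$$\mathbb E_n(w^+/v^+)^{1/(d+2)}\le\Big(1-\frac\gamma{d+2}\Big)\big(1+Cge^{-L/2}\big)(w/v)^{1/(d+2)}.$$
Since $g\le2\gamma$, the product of the first two factors is at most one for large $L$. Adding Steps 3–5 proves the lemma. ∎

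### D.2 Reaching the Region of Collapse

*Proof of Lemma 6.* For each large $R$, we construct deterministic observations $y_1,\ldots,y_N$ such that, as $R\to\infty$,
$$N\to\infty,\qquad S_N\to s_*,\qquad\Psi_N^j\to0\quad(j\ge2).$$
This suffices, because $s_N$ is continuous in the observations and $p_*$ is positive. All constants below are independent of $R$. We write $r_i^j$ and $\beta_i^j$ for the values used when $y_i$ is processed.

Let $n_1$ be the first $n$ with $\Pi_n\le e^{-R}$, and let $N$ be the first $n$ with $\Pi_n\le e^{-(d+1)R}$. Both tend to infinity. Since $\sup_n\gamma_n<1$, we have $\Pi_{n_1}\ge ce^{-R}$. By Property 3, $N\le CR^{1/(1-a)}$.

*Preliminaries.* The uniform law on $\{-1,1\}^d$ has moment vector $s_*$. By Lemma 7, we can fix a sequence $\zeta_i\in\{-1,1\}^d$ for which $\sum_i\gamma_i(z(\zeta_i)-s_*)$ converges. Then
$$\sum_{i=l+1}^n\omega_{i,n}z(\zeta_i)=(1-\Pi_n/\Pi_l)s_*+\varepsilon_{l,n}, \tag{10}$$
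where $\varepsilon_{0,n}\to0$ as $n\to\infty$, and $\sup_n\|\varepsilon_{l,n}\|\to0$ as $l\to\infty$.

For $l\le n$, $s_n^1$ is the moment vector of the measure
$$\mu_{l,n}=\frac{\Pi_n}{\Pi_l}\,w_l^1\,N(m_l^1,\Sigma_l^1)+\sum_{i=l+1}^n\omega_{i,n}r_i^1\delta_{y_i}. \tag{11}$$
Let $V(\mu)$ denote the mass of a measure times its covariance. Since $x'V(\mu)x=\min_t\int(x'y-t)^2\,d\mu(y)$, the map $V$ is superadditive and invariant under translation.

Suppose that $r_i^1\ge1/2$ and that $y_i-\zeta_i$ is constant for $l<i\le n$. Then $w_n^1\ge w_l^1\wedge\frac12$ and
$$\Sigma_n^1\succeq V(\mu_{l,n})\succeq\frac{\Pi_n}{\Pi_l}w_l^1\Sigma_l^1+\frac12V\Big(\sum_{i=l+1}^n\omega_{i,n}\delta_{\zeta_i}\Big). \tag{12}$$
By (10), the right side is at least $cI$ in each of two cases:

- If $l=0$, use the first term for small $n$ and the second for large $n$.
- If $l$ is large and $w_l^1\Sigma_l^1\succeq I/2$, use the first term when $\Pi_n/\Pi_l\ge1/2$ and the second otherwise.

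*Phase 1: draw one component away.* Choose a unit vector $\theta$ such that, for all $i\ne j$,

- $\theta'(\Sigma_0^i)^{-1}\theta\ne\theta'(\Sigma_0^j)^{-1}\theta$ if $\Sigma_0^i\ne\Sigma_0^j$, and
- $\theta'(\Sigma_0^i)^{-1}(m_0^i-m_0^j)\ne0$ otherwise.

These conditions exclude only the zero sets of finitely many nonzero homogeneous polynomials. Set $y_n=R\theta+\zeta_n$ for $n\le n_1$.

Expanding the initial log densities at $y_1$ in powers of $R$ shows that one of them exceeds all the others by at least $cR$. Label that component $1$. For some $c_1>0$ and all large $R$, the bound
$$r_i^j\vee\beta_i^j\le e^{-c_1R}\qquad(j\ge2) \tag{13}$$
then holds for $i=1$. We prove it for all $i\le n_1$ by induction.

Suppose (13) holds for $i\le n$. By (5), each step moves $(m^j,\Sigma^j)$ by at most $CR^2e^{-c_1R}$. The number of steps is polynomial in $R$, so for $j\ge2$,
$$(m_n^j,\Sigma_n^j)=(m_0^j,\Sigma_0^j)+o(1),\qquad w_n^j=(1+o(1))\Pi_nw_0^j. \tag{14}$$
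If $n<n_1$, it follows that $\varphi_n^j(y_{n+1})\le e^{-cR^2}$.

For component $1$, (11) and (12) with $l=0$ give $w_n^1\ge c$ and $cI\preceq\Sigma_n^1\preceq CR^2I$. Its quadratic form $q^1(y)$ satisfies $\int q^1\,d\mu_{0,n}=dw_n^1\le d$. The atoms of $\mu_{0,n}$ have total mass at least $\gamma_1/2$, so $q^1(y_i)\le2d/\gamma_1$ for some $i\le n$.

Since $\|y_{n+1}-y_i\|\le2\sqrt d$, we get $q^1(y_{n+1})\le C$. Hence $p_n(y_{n+1})\ge cR^{-d}$. Both $r_{n+1}^j$ and $\beta_{n+1}^j$ are at most $C\varphi_n^j(y_{n+1})/p_n(y_{n+1})$, which completes the induction.

Now translate (11) by $-R\theta$, and use (10), (13) and $\Pi_{n_1}R^2\to0$. At time $n_1$,
$$w^1=1+o(1),\qquad m^1=R\theta+o(1),\qquad\Sigma^1=I+o(1). \tag{15}$$

*Phase 2: contract the other components.* Let $l=n_1+1$ and set $y_l=0$. By (15), $\varphi_{n_1}^1(0)\le e^{-R^2/3}$. By (14), $p_{n_1}(0)$ therefore lies between $ce^{-R}$ and $Ce^{-R}$.

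Property 3 gives $\gamma_l=e^{o(R)}$. Hence $\beta_l^1\le e^{-R^2/4}$, and $\beta_l^j=e^{R+o(R)}$ for $j\ge2$. By (5), the estimates (15) still hold at time $l$. For $j\ge2$, at time $l$,
$$m^j=o(1),\qquad\text{every eigenvalue of }\Sigma^j\text{ equals }e^{-R+o(R)}. \tag{16}$$

*Phase 3: bring the first component back.* Set $y_n=\zeta_n$ for $l<n\le N$. We show by induction that
$$r_i^j\vee\beta_i^j\le\exp(-e^{R/2})\qquad(j\ge2,\ l<i\le N). \tag{17}$$

Suppose this holds for $l<i\le n$, which is vacuous when $n=l$. By (5) and the polynomial bound on $N$, (16) persists at time $n$. If $n<N$, then $\|y_{n+1}\|\ge1$, so $\varphi_n^j(y_{n+1})\le\exp(-e^{2R/3})$.

By (11) and (12), we have $w_n^1\ge c$, $\|m_n^1\|\le CR$ and $cI\preceq\Sigma_n^1\preceq CR^2I$. Thus $p_n(y_{n+1})\ge e^{-CR^2}$, which proves (17) for $i=n+1$.

*Conclusion.* By (5), (16) and (17), each $j\ge2$ satisfies
$$m_N^j=o(1),\qquad\sigma_N^j=e^{-R/2+o(R)},\qquad v_N^j=e^{-dR/2+o(R)},\qquad w_N^j\le2\,\Pi_N/\Pi_l\le Ce^{-dR}.$$
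Since $N$ is at most polynomial in $R$, all four terms of $\Psi_N^j$ tend to zero. Finally, $\|S_l\|\le CR^2$, so (3) and (10) give
$$S_N-s_*=(\Pi_N/\Pi_l)(S_l-s_*)+\varepsilon_{l,N}\longrightarrow0.\qquad∎$$
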